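# Classification of Dualities for Mixed Symmetric Programs under Growth and Monotonicity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dualities between kernels of mixed symmetric dual programs are determined, a duality being a bijection that reverses the pointwise order in both directions. The kernels are continuous and convex-concave in the Wolfe variables, with quasiconvex/quasiconcave marginals in the Mond-Weir variables. They are assumed to be strictly monotone in one coordinate of each Mond-Weir block and to satisfy a two-sided growth condition. Between any classes of such kernels containing an explicit smooth separable family, every duality is first-order mixed duality followed by a blockwise change of variables. On the full classes, every such change occurs. The list includes symmetric dualities that exchange the Wolfe variables with a Mond-Weir block.

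## 1. Introduction

A duality is called symmetric when dualizing twice restores the original problem. Many symmetric pairs of nonlinear programs have been constructed from a kernel $K(x,y)$. They differ in the convexity that they require and in the order of the derivatives that they use. It is therefore natural to ask how many different dualities there are, and whether higher derivatives can produce further ones.

Dantzig et al. [1] introduced the Wolfe-type symmetric pair for convex-concave kernels. Mond and Weir [2] gave a pair suited to pseudoconvex-pseudoconcave kernels, and Mond and Schechter [3] added support functions to both. Chandra et al. [4] and Yang et al. [5] joined the two models by partitioning the variables. Building on the second-order duality of Mangasarian [6], Agarwal et al. [7] obtained a second-order mixed pair and asked about higher-order multiobjective extensions.

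In convex analysis, the corresponding classification is known. Artstein-Avidan and Milman [8] proved that, up to linear terms, the Legendre transform is the only order-reversing involution of the closed convex functions. Böröczky and Schneider [9] characterized polarity of convex bodies. Other classes of convex functions were treated in [10–12].

Rockafellar [13, Sections 33–37] and McLinden [14] related saddle functions to convex functions by partial conjugation. For the class of all closed saddle functions, this reduces the Wolfe case to [8]. Passy and Prisman [15] developed a symmetric duality framework for quasiconvex-quasiconcave functions. We know of no classification for Mond-Weir or mixed kernels.

In this paper, such a classification is proved for kernels satisfying conditions (A)–(D) of Section 3, which include monotonicity and growth restrictions. Smoothness and the separable form used in [7] are allowed but not required. The main step is to represent a kernel by a subset of a product of at most three spaces, in which Wolfe and Mond-Weir variables play the same role. We then show that every duality is the passage to the first-order dual program, followed by a change of variables in each factor and a permutation of the factors. The kernels are finite, so the extreme functions used in [8] are unavailable and have to be recovered from the order.

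Several tools are borrowed. Solving a level set for one monotone coordinate is the idea behind Luenberger's benefit function [16]. Completion by cuts is due to MacNeille [17]. Lemma 2.6 uses a connectedness argument familiar from minimax theory (see [18]). The final appeal to affine geometry follows [8].

## 2. Preliminaries

Let $\Delta$ be the set of $C^\infty$ bijections $\beta:R\to R$ with $\beta'>0$, and put $\tilde\beta(\zeta)=-\beta(-\zeta)$. A *profile* on $R^d$ is a function $\alpha(\xi)=c+\sum_j\alpha_j(\xi_j)$ with every $\alpha_j'\in\Delta$. Its Legendre conjugate $\alpha^*$ is again a profile. We use two elementary facts.

(E1) A continuous superlinear function $\varphi$ on $R^d$ lies between two profiles. For the upper bound, majorize each term in $\varphi(\xi)\le\sum_j\max\{|\varphi(\xi')|:|\xi'|_\infty\le|\xi_j|\}$. For the lower bound, conjugate an upper bound of $\varphi^*$.

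(E2) If $\mu:R\to R$ is continuous, nondecreasing and unbounded above, and $c<\mu(\zeta_0)$, then some $\beta\in\Delta$ satisfies $\beta\le\mu$ and $\beta(\zeta_0)>c$.

Let $E=E_0\times\cdots\times E_r$, where $E_i=R^{d_i}\times R$ and $d_i\ge0$. The last coordinate of $E_i$ is called *vertical*. For $\omega_i=(\xi_i,s_i)$ and $h_i=(\eta_i,t_i)$ in $E_i$, put

$$\langle\omega_i,h_i\rangle=\xi_i^T\eta_i+s_i+t_i,\qquad H(h_i)=\{\omega_i:\langle\omega_i,h_i\rangle>0\}.\tag{2.1}$$

For $h\in E$, put $H(h)=\prod_iH(h_i)$ and $\Pi(h)=\{\omega:\langle\omega_i,h_i\rangle=0\text{ for all }i\}$. Note that

$$H(h_i)\subset H(h_i')\cup H(h_i'')\quad\text{if }h_i\in[h_i',h_i''].\tag{2.2}$$

If $\varphi:E_i\to R$ is continuous and quasiconvex, and increases from $-\infty$ to $\infty$ on vertical lines, then

$$\varphi(\omega_i)=\sup_{h_i\in H(\omega_i)}\ \inf_{H(h_i)}\varphi.\tag{2.3}$$

Indeed, for $c<\varphi(\omega_i)$ the set $\{\varphi\le c\}$ is the hypograph of a finite concave function. Hence some $H(h_i)$ contains $\omega_i$ and misses it. The reverse inequality is clear.

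*Definition 2.1.* For $A\subset E$, let $A^\perp=\{h:H(h)\cap A=\emptyset\}$. Sets of this form are called *polar*.

Since $\omega\in H(h)$ is equivalent to $h\in H(\omega)$, a set is polar exactly when its complement is a union of sets $H(h)$. The smallest polar set containing $A$ is $A^{\perp\perp}$.

*Definition 2.2.* A *basic set* is a set

$$B=\Big\{\omega:\sum_i\beta_i\big(\alpha_i(\xi_i)+s_i\big)\le0\Big\},\tag{2.4}$$

with profiles $\alpha_i$ and $\beta_i\in\Delta$. A set is *tempered* if it lies between two basic sets.

**Lemma 2.3.**

(i) *If $B$ is basic, then $B^\perp$ is basic and $B^{\perp\perp}=B$.*

(ii) *Any two basic sets have a common basic subset and a common basic superset. Every point lies in a basic set, and every $H(h)$ misses a basic set.*

(iii) *For every basic $B$ and every $h$, the set $B\cap\overline{H(h)}$ is compact and $B\setminus H(h)$ is polar and tempered.*

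*Proof.* On $H(h_i)$, the values of $\alpha_i(\xi_i)+s_i$ fill the interval $(-\alpha_i^*(\eta_i)-t_i,\infty)$. Therefore

$$B^\perp=\Big\{h:\sum_i\tilde\beta_i\big(\alpha_i^*(\eta_i)+t_i\big)\le0\Big\},$$

which gives (i). The first assertion of (ii) follows from (E1) and (E2), the second by subtracting a constant from $\beta_0$, and the third from the second by polarity.

On $B\cap\overline{H(h)}$, every term in (2.4) is bounded below, and hence also above. Since $\alpha_i(\xi_i)+s_i\ge\alpha_i(\xi_i)-\xi_i^T\eta_i-t_i$ there, all $\xi_i$ and $s_i$ are bounded. The last assertion follows from (i) and (ii). □

A closed tempered set $M$ is *strict* if decreasing any one vertical coordinate of a point of $M$ gives an interior point. Equivalently,

$$M=\{\omega:F(\xi_0,\omega_1,\dots,\omega_r)+s_0\le0\},\tag{2.5}$$

where $F$ is finite, continuous and strictly increasing in $s_1,\dots,s_r$. For $I\subset\{0,\dots,r\}$, define the open set

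$$O_I=\big\{\big((h_i)_{i\in I},(\omega_j)_{j\notin I}\big):\omega\in\operatorname{int}M\text{ for some }\omega_i\in H(h_i),\ i\in I\big\}.$$

*Definition 2.4.* A strict set $M$ is *mixed convex* if $O_I$ is convex in $\omega_j$, the other variables being fixed, for all $I$ and all $j\notin I$.

*Definition 2.5.* A *block map* $\tau:E\to E'$ matches the factors of $E$ bijectively with factors of $E'$ of the same dimension, and acts on each factor separately. If $d_i\ge1$, it acts by

$$\tau_i(\xi,s)=(A_i\xi+c_i,\ \lambda_is+l_i^T\xi+\gamma_i),\qquad \det A_i\ne0,\quad\lambda_i>0.\tag{2.6}$$

If $d_i=0$, it acts by any increasing bijection of $R$.

Substitution in (2.1) gives a block map $\tau^\sharp$ such that

$$\tau(H(h))=H(\tau^\sharp h),\qquad\tau(\Pi(h))=\Pi(\tau^\sharp h),\qquad(\tau A)^\perp=\tau^\sharp(A^\perp).\tag{2.7}$$

By (E1) and (E2), block maps preserve tempered sets. They consequently preserve mixed convex sets.

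**Lemma 2.6.** *Let $M$ be strict. Suppose that, for one ordering $i_0,\dots,i_r$ of the indices, $O_{\{i_0,\dots,i_{k-1}\}}$ is convex in $\omega_{i_k}$ for $k=0,\dots,r$. Then $M$ is mixed convex.*

*Proof.* It suffices to show that the hypothesis survives the interchange of two consecutive indices $i,j$. Let $I$ consist of the earlier indices. Fix all variables of $O_I$ except $p=\omega_i$ and $q=\omega_j$, and denote the section at $q$ by $O(q)\subset E_i$. We know that $O(q)$ is convex and that

$$\{q:O(q)\cap H(h_i)\ne\emptyset\}\ \text{ is convex for every }h_i.\tag{2.8}$$

Since $M$ is tempered, $O(q)$ is the strict hypograph of a finite concave function.

Given $p$, let $H_\eta$ be the half-space $H((\eta,t))$ having $p$ on its boundary. If $p\notin O(q)$, then

$$\Lambda(q)=\{\eta:H_\eta\cap O(q)=\emptyset\}$$

is nonempty and convex.

Suppose first that $p\in O(q')\cap O(q'')$. Every $H_\eta$ meets both of these open sets. By (2.8), it meets $O(q)$ for every $q\in[q',q'']$, so $p\in O(q)$. Thus $O_I$ is convex in $\omega_j$.

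Next let $p'\in O(q')$, $p''\in O(q'')$ and $p\in[p',p'']$. We claim that $p\in O(q)$ for some $q\in[q',q'']$. Suppose not. After increasing the vertical coordinates of $p'$ and $p''$ slightly, every $H_\eta$ contains at least one of them. Consider

$$\Gamma=\{(q,\eta):q\in[q',q''],\ \eta\in\Lambda(q)\}.$$

This set is closed because $O_I$ is open. It is bounded because the sets $O(q)$ contain a common set $\{\alpha(\xi)+s\le c\}$. Its fibres over the segment are nonempty and connected, so $\Gamma$ is connected.

For $(q,\eta)\in\Gamma$, condition (2.8) prevents $H_\eta$ from containing both $p'$ and $p''$. Hence the conditions $p'\in H_\eta$ and $p''\in H_\eta$ partition $\Gamma$ into two relatively open sets. They contain the fibres over $q''$ and $q'$, respectively, which is a contradiction. The claim shows that $O_{I\cup\{j\}}$ is convex in $\omega_i$. □

## 3. Mixed Symmetric Dual Programs

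Write $x=(x^1,x^2)\in R^{n_1}\times R^{n_2}$ and $y=(y^1,y^2)\in R^{m_1}\times R^{m_2}$, and call $(n_1,n_2;m_1,m_2)$ the *type*. The Wolfe variables are $x^1,y^1$. The Mond-Weir variables are $x^2=(u,\sigma)$ and $y^2=(v,\rho)$, with $\sigma,\rho\in R$. If a block is empty, the terms and conditions referring to it are deleted.

*Definition 3.1.* A *basic kernel* is a function

$$\alpha_1(x^1)-\alpha_2(y^1)+\theta\Big(\beta_1\big(\alpha_3(u)+\sigma\big)-\beta_2\big(\alpha_4(v)+\rho\big)\Big),\tag{3.1}$$

where the $\alpha_k$ are profiles and $\theta,\beta_1,\beta_2\in\Delta$.

*Definition 3.2.* A continuous real function $K(x,y)$ is *admissible* if the following hold.

(A) $K$ is convex in $x^1$ and concave in $y^1$.

(B) $K$ is strictly increasing in $\sigma$ and strictly decreasing in $\rho$.

(C) For all $w$ and $y$, $\inf_{x^1}[K-w^Tx^1]$ is quasiconvex in $x^2$. For all $z$ and $x$, $\sup_{y^1}[K+z^Ty^1]$ is quasiconcave in $y^2$.

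(D) $K$ lies between two basic kernels.

Basic kernels are admissible. For a separable kernel $f(x^1,y^1)+g(x^2,y^2)$ satisfying (D), conditions (A) and (C) say that $f$ is convex-concave and $g$ is quasiconvex-quasiconcave. A nonseparable admissible kernel is

$$(2+\tanh G)|x^1|^2-(2-\tanh G)|y^1|^2+G,\qquad G=|u|^2+\sigma-|v|^2-\rho.$$

If $K$ is admissible, so is its *transpose* $K^T(y,x)=-K(x,y)$.

For $a\in R^{n_2}$ and $b\in R^{m_2}$, define

$$\begin{aligned}P_K(x,z,b)&=\sup\{K(x,y)+z^Ty^1:y^1\in R^{m_1},\ y^2\in H(b)\},\\ Q_K(w,a,y)&=\inf\{K(x,y)-w^Tx^1:x^1\in R^{n_1},\ x^2\in H(a)\}.\end{aligned}\tag{3.2}$$

By continuity, the half-spaces may be replaced by their closures. Let $C\subset R^{n_1}$ and $D\subset R^{m_1}$ be compact convex sets, with support functions $S(\cdot\mid C)$ and $S(\cdot\mid D)$.

*Primal problem (MP)*

$$\text{minimize }P_K(x,z,b)+S(x^1\mid C)\quad\text{subject to }z+z^1\ge0,\ \ z^1\in D,\ \ b\ge0,\ \ x\ge0.$$

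*Dual problem (MD)*

$$\text{maximize }Q_K(w,a,y)-S(y^1\mid D)\quad\text{subject to }w+w^1\ge0,\ \ w^1\in C,\ \ a\ge0,\ \ y\ge0.$$

We shall see after Lemma 3.5 that this is the usual first-order mixed pair, written without derivatives.

**Theorem 3.3 (Weak duality).** *For admissible $K$, every feasible value of (MP) is at least every feasible value of (MD).*

*Proof.* Feasibility gives $\langle y^2,b\rangle\ge0$ and $\langle x^2,a\rangle\ge0$. Hence $P_K\ge K(x,y)-S(y^1\mid D)$ and $Q_K\le K(x,y)+S(x^1\mid C)$. □

Associate with the type the spaces

$$E_0=R^{n_1+m_1}\times R,\qquad E_1=R^{n_2},\qquad E_2=R^{m_2},\tag{3.3}$$

omitting $E_1$ or $E_2$ when the block is empty. Write $\omega=((x^1,z,s),x^2,b)$ and $h=((w,y^1,t),a,y^2)$, and put

$$M_K=\{\omega:P_K(x,z,b)+s\le0\}.$$

**Theorem 3.4 (Representation).** *The map $K\mapsto M_K$ is a bijection from the admissible kernels onto the mixed convex subsets of $E$. It maps the basic kernels onto the basic sets, and $K\le L$ holds exactly when $M_K\supset M_L$. Moreover, $M_K$ is polar, and*

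$$M_K^\perp=\{h:t\le Q_K(w,a,y)\}\tag{3.4}$$

*is mixed convex.*

*Proof.* For the kernel (3.1) and $b=(\eta,t')$, we have

$$P_K=\alpha_1(x^1)+\alpha_2^*(z)+\theta\Big(\beta_1\big(\alpha_3(u)+\sigma\big)+\tilde\beta_2\big(\alpha_4^*(\eta)+t'\big)\Big).$$

Thus $M_K$ is of the form (2.4), with $\beta_0(\zeta)=-\theta^{-1}(-\zeta)$, and every basic set arises.

Let $K$ be admissible. Substitute $\rho=\rho'-\eta^Tv-t'$, with $\rho'\ge0$, in the definition of $P_K$. The feasible set is now fixed. By (D), the supremum is attained in a compact set that can be chosen locally independent of $(x,z,b)$. Hence $P_K$ is continuous, and by (B) it is strictly increasing in $\sigma$ and $t'$. Together with (D), this shows that $M_K$ is strict.

The function $N(x,z,y^2)=\max_{y^1}[K+z^Ty^1]$ is continuous, convex in $(x^1,z)$ and quasiconcave in $y^2$. Formula (2.3), applied to $-N$, and Legendre inversion give

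$$N(x,z,y^2)=\inf_{b\in H(y^2)}P_K(x,z,b),\qquad K(x,y)=\inf_z\,[N(x,z,y^2)-z^Ty^1].\tag{3.5}$$

This proves injectivity and the assertion about order. It also gives

$$O_{\{2\}}=\{N+s<0\},\quad O_{\{0,2\}}=\Big\{\inf_{x^1}[K-w^Tx^1]<t\Big\},\quad O_{\{0,1,2\}}=\{Q_K<t\}.\tag{3.6}$$

By (2.2), $O_\emptyset$ is convex in $b$. The first set in (3.6) is convex in $(x^1,z,s)$, and the second is convex in $x^2$ by (C). Lemma 2.6, with the ordering $2,0,1$, shows that $M_K$ is mixed convex.

Since $M_K$ is the closure of its interior, the last identity in (3.6) gives (3.4). We have $P_{K^T}(y,w,a)=-Q_K(w,a,y)$, so $M_K^\perp$ is $M_{K^T}$ with its coordinates rearranged by a block map. Hence $M_K^\perp$ is mixed convex. Interchanging $K$ and $K^T$ shows that $M_K$ is polar.

Conversely, let $M$ be mixed convex, with $F$ as in (2.5). Define $N$ and $K$ by (3.5), with $F$ in place of $P_K$. These formulas are monotone and recover the basic kernels from the basic sets, so (D) holds. The attainment argument above gives continuity and (B).

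The first two identities in (3.6) hold by definition. The first shows that $N$ is convex in $(x^1,z)$, which yields (A) and $N=\sup_{y^1}[K+z^Ty^1]$. The second identity and (2.2) give the two parts of (C). Finally, $F$ is quasiconvex in $b$, so (2.3) gives $P_K=F$. □

A pair $(\omega,h)\in M_K\times M_K^\perp$ with $\omega\in\Pi(h)$ will be called a *contact pair* over $(x,y)$, where $x$ is read from $\omega$ and $y$ from $h$.

**Lemma 3.5.** *Let $K$ be admissible. There is a contact pair over every $(x,y)$, and each such pair satisfies $K(x,y)=t+w^Tx^1$. If $K$ is differentiable with $K_\sigma>0>K_\rho$, the pair is unique and is given by*

$$\begin{aligned}z&=-\nabla_{y^1}K,&-s&=K-(y^1)^T\nabla_{y^1}K,&b&=K_\rho^{-1}\big(\nabla_vK,\,-(y^2)^T\nabla_{y^2}K\big),\\ w&=\nabla_{x^1}K,&t&=K-(x^1)^T\nabla_{x^1}K,&a&=K_\sigma^{-1}\big(\nabla_uK,\,-(x^2)^T\nabla_{x^2}K\big).\end{aligned}\tag{3.7}$$

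*Proof.* Choose $z$ so that $y^1$ attains the maximum defining $N(x,z,y^2)$. By (B), the point $y^2$ lies on the boundary of the convex hypograph $\{N(x,z,\cdot)\ge N(x,z,y^2)\}$. A supporting hyperplane gives $b$ with $\langle y^2,b\rangle=0$ and $P_K(x,z,b)=K(x,y)+z^Ty^1$. Choose $w$ and $a$ symmetrically, and put $s=-P_K$, $t=Q_K$. This is a contact pair.

For any contact pair,

$$t+w^Tx^1\le Q_K+w^Tx^1\le K(x,y)\le P_K-z^Ty^1\le-s-z^Ty^1=t+w^Tx^1.$$

Thus $y$ and $x$ attain the extrema (3.2) over the closed half-spaces. Their first-order optimality conditions, together with $\omega\in\Pi(h)$, give (3.7). □

For such a differentiable kernel, every $(x,z,b)$ arises from (3.7), by taking for $y$ a maximizer in (3.2). Hence $P_K=K-(y^1)^T\nabla_{y^1}K$, and the constraints $z+z^1\ge0$ and $b\ge0$ become

$$\nabla_{y^1}K-z^1\le0,\qquad\nabla_{y^2}K\le0,\qquad(y^2)^T\nabla_{y^2}K\ge0.$$

The dual problem is treated in the same way. For $K=f+g$, we obtain the programs of [7] with the second-order variables set to zero, $C_2=D_2=\{0\}$, and the sign restrictions restored.

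## 4. Classification of Dualities

*Definition 4.1.* A class of admissible kernels of one type is *rich* if it contains all basic kernels of that type. A *duality* between two rich classes, possibly of different types, is a bijection $T$ such that

$$K\le L\iff TK\ge TL.\tag{4.1}$$

It is *symmetric* if the classes coincide and $T(TK)=K$ for all $K$.

Every order-reversing involution of a rich class is a symmetric duality. No continuity of $T$ and no formula for it are assumed. In particular, $TK$ is allowed to depend on derivatives of $K$ of any order.

In the next three lemmas, the number of factors is arbitrary. Let $\mathcal L$ be the family of tempered polar subsets of $E$, ordered by inclusion, and define $\mathcal L'$ likewise for $E'$. By Lemma 2.3, $\mathcal L$ is a lattice, with meet $M\cap M'$ and join $M\vee M'=(M\cup M')^{\perp\perp}$.

**Lemma 4.2.** *Every $M\in\mathcal L$ is an intersection of basic sets. If $\mathcal C\subset\mathcal L$ and $\mathcal C'\subset\mathcal L'$ contain all basic sets, every order isomorphism $\mathcal C\to\mathcal C'$ extends to an order isomorphism $\mathcal L\to\mathcal L'$.*

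*Proof.* Let $M\subset\{\sum_i\varphi_i\le0\}$, where $\varphi_i=\beta_i(\alpha_i+s_i)$, and let $\omega^\circ\notin M$. Choose $H(h)$ containing $\omega^\circ$ and missing $M$. Choose $\kappa>0$ such that $\varphi_i\ge1-\kappa$ on $H(h_i)$ for all $i$. We construct functions $\psi_i$, of the same form as the $\varphi_i$, such that

$$\psi_i(\omega_i^\circ)>0,\qquad\psi_i\le\max\{1,\varphi_i-r\kappa\},\qquad\psi_i\le\varphi_i-r\kappa\ \text{ outside }H(h_i).\tag{4.2}$$

Write $\varphi_i-r\kappa=\beta(\nu)$, where $\beta\in\Delta$, $\beta(0)=0$, and $\nu$ is a profile plus $s_i$. Put $\ell=\langle\cdot,h_i\rangle$. Then $\ell\le\nu+c$ for some $c\ge0$. For small $\delta\in(0,1)$, the function $\nu_\delta=\delta\nu+(1-\delta)\ell$ is positive at $\omega_i^\circ$, and it is again a profile plus $s_i$.

By (E2), there is $\gamma\in\Delta$ with $\gamma(\nu_\delta(\omega_i^\circ))>0$ and

$$\gamma(\zeta)\le\min\big\{\beta(\zeta/\delta),\ \max\{1,\beta(\zeta-c)\}\big\}.$$

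We have $\nu_\delta\le\nu+c$ everywhere and $\nu_\delta\le\delta\nu$ outside $H(h_i)$. Thus $\psi_i=\gamma(\nu_\delta)$ satisfies (4.2).

In particular, $\psi_i\le\varphi_i+\kappa$ everywhere. Every $\omega\in M$ has a component $\omega_k\notin H(h_k)$, so $\sum_i\psi_i\le\sum_i\varphi_i\le0$ on $M$. The basic set $\{\sum_i\psi_i\le0\}$ therefore contains $M$ and excludes $\omega^\circ$. This proves the first assertion. Applied to $M^\perp$, it shows also that $M$ is the smallest polar set containing all basic subsets of $M$.

Call a pair $(\mathcal D,\mathcal U)$ of nonempty subfamilies of $\mathcal C$ a *cut* if $\mathcal U$ is the set of upper bounds of $\mathcal D$ in $\mathcal C$, and $\mathcal D$ is the set of lower bounds of $\mathcal U$. By the preceding paragraph, the members of $\mathcal C$ below and above $M$ form a cut that determines $M$. Every cut arises in this way, from $M=\bigcap\mathcal U$. Thus $\mathcal L$ is isomorphic to the ordered set of cuts of $\mathcal C$, and the extension follows. □

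**Lemma 4.3.** *For every order isomorphism $\Phi:\mathcal L\to\mathcal L'$, there is a bijection $\tau:E\to E'$ with $\Phi M=\tau(M)$ for all $M$. It is determined by the images of the basic sets, and it maps the family $\{H(h)\}$ onto the corresponding family in $E'$.*

*Proof.* We first show that, for $M\in\mathcal L$ and a nonempty downward directed family $\mathcal F\subset\mathcal L$,

$$\bigcap\mathcal F\subset M\iff M=\bigcap_{A\in\mathcal F}(M\vee A).\tag{4.3}$$

The implication from right to left is clear. For the other, let $\omega\notin M$. Choose $H(h)$ containing $\omega$ and missing $M$. After decreasing the $t_i$ slightly, its closure also misses $M$. The compact sets $A\cap\overline{H(h)}$, $A\in\mathcal F$, are directed and have empty intersection, so one of them is empty. For that $A$, the set $M\vee A$ misses $H(h)$ and hence excludes $\omega$. This proves (4.3).

The intersection on the right of (4.3) is an infimum in $\mathcal L$. Therefore

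$$\bigcap\mathcal F\subset M\iff\bigcap\Phi(\mathcal F)\subset\Phi M.\tag{4.4}$$

Let $\mathcal L_-$ consist of all polar sets contained in some basic set. For $Z\in\mathcal L_-$, the family $\mathcal F_Z=\{M\in\mathcal L:M\supset Z\}$ is downward directed. Its intersection is $Z$, because it contains $B\setminus H(h)$ whenever $B\supset Z$ is basic and $h\in Z^\perp$. Put $Z'=\bigcap\Phi(\mathcal F_Z)$. By (4.4), $\mathcal F_{Z'}=\Phi(\mathcal F_Z)$. The same construction applies to $\Phi^{-1}$, so $Z\mapsto Z'$ is an order isomorphism $\mathcal L_-\to\mathcal L'_-$ extending $\Phi$.

Write $\omega'\preceq\omega$ if $\xi_i'=\xi_i$ and $s_i'\le s_i$ for all $i$, and put ${\downarrow}\omega=\{\omega':\omega'\preceq\omega\}$. Each point outside ${\downarrow}\omega$ lies in some $H(h)$ whose closure excludes $\omega$. Hence ${\downarrow}\omega=\{\omega\}^{\perp\perp}\in\mathcal L_-$.

We claim that these sets are exactly the *irreducible* members of $\mathcal L_-$, that is, the nonempty members that are not joins of two smaller ones. Two proper polar subsets of ${\downarrow}\omega$ are closed and exclude $\omega$. For small $\varepsilon>0$, both miss the product of half-spaces $\{s_i'>s_i-\varepsilon\text{ for all }i\}$, and so does their join. Thus ${\downarrow}\omega$ is irreducible.

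Conversely, let $Z$ be irreducible, and choose $H(h)$ meeting $Z$. The set $A_0=Z\cap\overline{H(h)}$ is compact, and

$$Z=A_0^{\perp\perp}\vee(Z\setminus H(h)).$$

Hence $Z=A_0^{\perp\perp}$. Repeated finite subdivision and irreducibility give nested compact sets $A_k$, with diameters tending to zero, such that $Z=A_k^{\perp\perp}$. Let $\omega$ be their common point. Any $H(h')$ whose closure excludes $\omega$ misses some $A_k$, and therefore misses $Z$. Thus $Z={\downarrow}\omega$, as claimed.

The extended isomorphism preserves irreducibility. It consequently defines a bijection $\tau$ with $\omega\in M\iff\tau\omega\in\Phi M$. By Lemma 4.2, ${\downarrow}\omega$ is an intersection of basic sets. Hence the basic sets distinguish points, and their images determine $\tau$.

Applying the same argument to $M\mapsto(\Phi(M^\perp))^\perp$ gives a bijection $\tau^\sharp$ with $h\in M^\perp\iff\tau^\sharp h\in(\Phi M)^\perp$. By Lemma 2.3,

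$$\omega\notin H(h)\iff\omega\in M\text{ and }h\in M^\perp\text{ for some }M\in\mathcal L.$$

Therefore $\tau(H(h))=H(\tau^\sharp h)$. □

**Lemma 4.4.** *A bijection $\tau:E\to E'$ that maps the family $\{H(h)\}$ onto the corresponding family in $E'$ is a block map.*

*Proof.* All the following observations apply to both $\tau$ and $\tau^{-1}$. The relation $\omega'\preceq\omega$ means that every $H(h)$ containing $\omega'$ contains $\omega$, so it is preserved. Two points have a common lower bound exactly when they have the same $(\xi_0,\dots,\xi_r)$. Thus the fibres on which these coordinates are constant are preserved. In each fibre, the infimum of the part belonging to $H(h)$ is the unique point of $\Pi(h)$. Hence the family $\{\Pi(h)\}$ is preserved.

A nonempty intersection of sets $\Pi(h)$ is a product of affine subspaces containing no vertical direction. The minimal such intersections with more than one point are the nonvertical lines along which only one factor varies. These lines are therefore preserved. Moreover, two points differ in just one vertical coordinate exactly when they are the distinct ends of a totally ordered $\preceq$-interval. It follows that $\tau$ is an isomorphism of the graphs in which two points are adjacent when they differ in exactly one factor.

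Fix $\omega^\circ$. The maximal cliques through $\omega^\circ$ are the axes obtained by varying one factor. So $\tau$ matches these axes with those through $\tau\omega^\circ$, which defines a matching of factors and bijections $\tau_i$. The unique point of the $i$th axis nearest to $\omega$ in the graph is the one with component $\omega_i$. Hence $\tau$ acts everywhere by the maps $\tau_i$.

Each $\tau_i$ and its inverse take lines onto lines, so matched factors have equal dimension. Vertical lines go increasingly onto vertical lines. This settles the case $d_i=0$. For $d_i\ge1$, we use the fundamental theorem of affine geometry: a bijection of $R^k$, $k\ge2$, taking lines onto lines is affine [19, Section 2.6]. This gives (2.6). □

**Theorem 4.5 (Uniqueness).** *Let $T$ be a duality between rich classes of admissible kernels. Then there is a unique block map $\tau$, independent of $K$, such that*

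$$M_{TK}=\tau(M_K^\perp).\tag{4.5}$$

*Thus the primal objective $P_{TK}$ is obtained from the first-order dual objective $Q_K$ by a fixed blockwise change of its variables and value.*

*Proof.* By Theorem 3.4 and (4.1), $M_K^\perp\mapsto M_{TK}$ is an order isomorphism between subfamilies of $\mathcal L$ and $\mathcal L'$. By richness and Lemma 2.3(i), both contain all basic sets. Apply Lemmas 4.2–4.4, and then (3.4). □

**Theorem 4.6 (Converse).** *Every block map between the spaces (3.3) of two types defines, by (4.5), a duality between the full classes of admissible kernels. Such a duality exists if and only if the lists*

$$(n_1+m_1+1,\ n_2,\ m_2)\tag{4.6}$$

*of the two types agree up to permutation. For equal types, the duality is symmetric if and only if $\tau\tau^\sharp$ is the identity.*

*Proof.* By Theorem 3.4, polarity is an order-reversing involution of the mixed convex sets. A block map carries the mixed convex subsets of $E$ bijectively onto those of $E'$. This proves the first assertion. The second follows from it and Theorem 4.5, since (4.6) lists the dimensions of the factors.

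Finally, (2.7) gives $M_{T(TK)}=\tau\tau^\sharp(M_K)$. The basic sets distinguish points, so a bijection fixing all of them is the identity. □

**Theorem 4.7 (First order).** *For every duality $T$ between rich classes of admissible kernels, there is a map $\Psi$ with the following property. If $K$ is in the domain of $T$ and is differentiable with $K_\sigma>0>K_\rho$, then the graph of $TK$ is*

$$\big\{\Psi\big(x,y,K(x,y),\nabla_xK(x,y),\nabla_yK(x,y)\big):(x,y)\in R^{n_1+n_2}\times R^{m_1+m_2}\big\}.$$

*Proof.* By (4.5) and (2.7), the map $(\omega,h)\mapsto(\tau h,\tau^\sharp\omega)$ takes the contact pairs of $K$ bijectively onto those of $TK$. By Lemma 3.5, the former are given by (3.7). The latter yield all points of the graph of $TK$, through the formula $(x,y,t+w^Tx^1)$ in their own coordinates. Let $\Psi$ be the composition of these three maps. □

This conclusion resembles Bäcklund's theorem [20] that tangent transformations of finite order are prolonged contact transformations. Here, however, $T$ is not assumed to be local.

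## 5. Special Cases

(i) If only $x^1$ is present, the admissible kernels are the finite superlinear convex functions. The dualities of this class onto itself are
$$TK(\xi)=\lambda K^*(A\xi+c)+l^T\xi+\gamma,\qquad\lambda>0,\quad\det A\ne0.$$
This is the formula found in [8] for all closed convex functions.

(ii) If $n_2=m_2=0$, there is only one factor. Every duality is then the Wolfe-type duality of [1, 13], followed by an affine map (2.6).

(iii) If $\tau$ is the identity, we obtain a symmetric duality $K\mapsto K^\diamond$. Applying (3.5) to $K^\diamond$ and to its transpose gives
$$K^\diamond((w,a),(z,b))=\inf_y\sup_x\,[w^Tx^1-z^Ty^1-K]=\sup_x\inf_y\,[w^Tx^1-z^Ty^1-K],$$
where $x^2\in H(a)$ and $y^2\in H(b)$. Up to signs, this extends conjugation of saddle functions to admissible mixed kernels.

(iv) Suppose that both types have $n_1=m_1=0$ and $n_2,m_2\ge2$. Then $E_0$ cannot be exchanged with another factor. Every duality is $K^T$ or $K^\diamond$, followed by separate affine changes of the two variables and an increasing change of the values.

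(v) The number of factors is preserved by dualities and, after transposition, by order isomorphisms. Hence no rich class of Mond-Weir kernels with $n_2,m_2\ge1$ is order isomorphic to a rich class of Wolfe kernels. Nor is it order isomorphic to a rich class of quasiconvex functions, that is, of type $(0,n;0,0)$. In this setting, Rockafellar's reduction of saddle functions to convex functions has no quasiconvex counterpart.

(vi) If $n_2=n_1+m_1+1$, the interchange of $E_0$ and $E_1$ satisfies $\tau^\sharp=\tau=\tau^{-1}$. It gives a symmetric duality that exchanges the Wolfe variables with a Mond-Weir block. For the type $(n,n+1;0,0)$, formulas (3.4) and (4.5) give
$$\alpha_1(x^1)+\beta\big(\alpha_3(u)+\sigma\big)\ \longmapsto\ \alpha_3^*(x^1)+\beta^{-1}\big(\alpha_1^*(u)+\sigma\big).$$

(vii) For $0\le k\le\infty$, the admissible $C^k$ kernels form a rich class. So do those of the separable form $f(x^1,y^1)+g(x^2,y^2)$ used in [7]. Theorems 4.5 and 4.7 apply to each of these classes.

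## 6. Concluding Remarks

For rich classes of kernels satisfying (A)–(D), first-order mixed duality is the only duality up to block maps. Second- and higher-order programs may supply additional feasible points, but higher derivatives cannot produce a further order-reversing correspondence between these kernels.

Conditions (B) and (D) are used throughout the proof. Mond-Weir blocks without a monotone direction are not covered, and neither are the vector-valued kernels of multiobjective programming. Their dualities remain to be determined.
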